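# Safety Recovery in Barrier-Certified Adaptive Learning: A Proof by Counting Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the safety recovery theorem of Ohnishi, Wang, Notomista and Egerstedt, which concerns an agent that enforces control barrier certificates through a model learned online. The proof counts the time instants at which the model is corrected. There are boundedly many of them, the safety violation can grow only at those instants, and it grows by a bounded amount each time. No Lyapunov function or external stability theorem is needed. Under the additional hypothesis of the original theorem, the count yields uniform global asymptotic stability together with an explicit finite recovery time. Lastly, we examine in which sense the stability assertion holds without that hypothesis.

## I. Introduction

A control barrier certificate keeps an agent in a safe set by restricting each control input according to the next state that it will produce. When the dynamics changes unexpectedly, the prediction of that state is wrong, and the agent may leave the safe set before its model has adapted.

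Ohnishi, Wang, Notomista and Egerstedt [1, Theorem IV.1] showed that a suitable adaptive learner limits the damage. The pair formed by the state and the model parameter is stable with respect to the set of safe states and consistent parameters. Under one further hypothesis, it is uniformly globally asymptotically stable.

Their proof [1, Appendix B] bounds the prediction error by the parameter error, and converts this into a square-root estimate involving the progress of the learner. It then builds a weighted Lyapunov function, verifies its decrease in three sign cases, absorbs the square root, and invokes a theorem of Jiang and Wang [2]. We know of no other proof of the result.

In this paper, we replace these steps by a count of the corrections made by the learner (Theorem IV.1 and Appendix A). The point is that the size of a wrong prediction never has to be estimated. The existence of one consistent parameter already bounds the length of every true step, however poor the current model is. The count also strengthens the asymptotic conclusion to recovery in finite time.

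## II. Preliminaries

This section reviews the earlier ideas on which the proof rests and fixes the system model. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\operatorname{dist}$ is the Euclidean distance to a set, and $[\mathbf x;\mathbf y]$ is the vector obtained by stacking $\mathbf x$ and $\mathbf y$. Time instants are nonnegative integers.

### A. Related Work

*1) Counting Corrections:* Bounding the number of corrections by the initial squared parameter error is classical. It goes back to the perceptron convergence theorem (see Novikoff [3]), and it underlies Yakubovich's finitely convergent algorithms for adaptive control [4], surveyed in [5]. Our count is an instance of this idea. The closest recent work is that of Ho, Le, Doyle and Yue [6], who obtain mistake bounds and state bounds by combining a robust controller with an online choice of consistent models from a compact parameter space. The contribution here is the observation that such a count, together with a bound on the step length, suffices for the theorem of [1].

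*2) Barrier Certificates under Model Error:* The discrete-time exponential certificate is due to Agrawal and Sreenath [7]. Absorbing a small prediction error into a margin through a Lipschitz constant is a standard step, which appears in [1] and, for example, in [8, Theorem 1]. We use it in (A.2). Adaptive barrier functions in continuous time are studied in [9] and [10].

### B. System Model

As in [1], the state $\mathbf x_n\in\mathcal X\subset\mathbb R^{n_x}$ and the input $\mathbf u_n\in\mathcal U\subset\mathbb R^{n_u}$ obey

$$
\mathbf x_{n+1}-\mathbf x_n=p(\mathbf x_n,\mathbf u_n)+f(\mathbf x_n)+g(\mathbf x_n)\mathbf u_n ,
$$

where $p$, $f$ and $g$ are unknown. The form of the right-hand side plays no role below. A function $B:\mathcal X\to\mathbb R$ defines the nonempty safe set

$$
\mathcal C:=\{\mathbf x\in\mathcal X\mid B(\mathbf x)\ge0\}.
$$

## III. Safe Learning Framework

We recall the framework of [1], and then define the notions of stability to be proved.

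### A. Learned Model and Barrier Certificates

The agent holds a parameter $\mathbf h_n\in\mathbb R^r$ and predicts the next state by

$$
\hat{\mathbf x}_{n+1}:=\mathbf x_n+K(\mathbf z_n)\mathbf h_n,\qquad \mathbf z_n:=[\mathbf x_n;\mathbf u_n],
$$

where the matrix $K(\mathbf z)\in\mathbb R^{n_x\times r}$ collects the values of the basis functions. For fixed $\eta\in(0,1]$ and $\varrho_1>0$, the barrier certificate requires that $\hat{\mathbf x}_{n+1}$ lie in the domain $\mathcal X$ of $B$ and satisfy

$$
B(\hat{\mathbf x}_{n+1})\ge(1-\eta)B(\mathbf x_n)+\varrho_1. \tag{III.1}
$$

After observing $\mathbf x_{n+1}$, the agent forms a cost $\Theta_n$ and updates the parameter by $\mathbf h_{n+1}=T_n(\mathbf h_n)$. Let

$$
\Omega_n:=\operatorname*{argmin}_{\mathbf h\in\mathbb R^r}\Theta_n(\mathbf h),\qquad \Omega:=\bigcap_{n\ge0}\Omega_n .
$$

We call the instant $n$ a *correction* if $\mathbf h_n\notin\Omega_n$.

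### B. Stability of the Augmented State

Define the safety violation, the parameter error, and the distance of the augmented state $[\mathbf x_n;\mathbf h_n]$ from $\mathcal C\times\Omega$ by

$$
b_n:=\max\{-B(\mathbf x_n),0\},\qquad d_n:=\operatorname{dist}(\mathbf h_n,\Omega),\qquad s_n:=\sqrt{\operatorname{dist}^2(\mathbf x_n,\mathcal C)+d_n^2}.
$$

The deviation from $\mathcal C\times\Omega$ can be measured in the *barrier sense*, by $\sigma_n:=b_n+d_n$, or in the *Euclidean sense*, by $\sigma_n:=s_n$. The Lyapunov function of [1] is $b_n+\lambda d_n^2$ for a constant $\lambda$, so the barrier sense is the one that it controls. We treat both.

**Definition III.1.** The system is *stable* with respect to $\mathcal C\times\Omega$ if, for every $\varepsilon>0$, there is $\delta>0$ such that $\sigma_m<\delta$ implies $\sigma_n<\varepsilon$ for all $n\ge m$. It is *uniformly globally asymptotically stable* if

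1. $\sigma_n\le\alpha(\sigma_m)$ for all $n\ge m$, where $\alpha$ is continuous, strictly increasing and unbounded, with $\alpha(0)=0$, and
2. for all $R,\varepsilon>0$, there is $\tau$ such that $\sigma_m\le R$ implies $\sigma_n\le\varepsilon$ for all $n\ge m+\tau$.

Here $\delta$, $\alpha$ and $\tau$ must not depend on the trajectory or on the starting instant $m$.

## IV. Analysis of Safety Recovery

In this section, we state the theorem and discuss its scope. The hypotheses are those of [1, Assumption IV.1], in the same order, except that we do not need the continuity of $\Theta_n$ and $T_n$.

**Assumption IV.1.** There are positive constants $\kappa,\nu_B,\varrho_2,\varrho_3$ such that the following hold along the trajectories considered.

1. The dimension $r$ of the parameter is finite and fixed.
2. The basis functions are bounded: $\|K(\mathbf z_n)\|\le\kappa$.
3. The function $B$ is $\nu_B$-Lipschitz on $\mathcal X$.
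4. At every instant, an input satisfying (III.1) exists and is applied.
5. Minimizers of the cost predict accurately: every $\mathbf h\in\Omega_n$ satisfies
$$\|\mathbf x_{n+1}-\mathbf x_n-K(\mathbf z_n)\mathbf h\|\le\varrho_1/\nu_B .$$
6. If $\mathbf h_n\in\Omega_n$, then $\mathbf h_{n+1}=\mathbf h_n$. Otherwise $\operatorname{dist}(\mathbf h_n,\Omega_n)\ge\varrho_2$, and every $\mathbf h\in\Omega_n$ satisfies
$$\|\mathbf h_n-\mathbf h\|^2-\|\mathbf h_{n+1}-\mathbf h\|^2\ge\varrho_3^2\operatorname{dist}^2(\mathbf h_n,\Omega_n).$$
7. The set $\Omega$ is nonempty.

*Remark IV.1 (On Assumption IV.1).* Item 5 is a property of the set $\Omega_n$, whether or not the current parameter belongs to it. This is also how it enters the first inequality of [1, Appendix B]. As in [1], the target set $\mathcal C\times\Omega$ is regarded as fixed when we speak of stability. The explicit bounds below hold for each trajectory separately.

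Fix any $\mathbf h^*\in\Omega$, and put

$$
c:=\varrho_2\varrho_3,\qquad M:=\kappa\|\mathbf h^*\|+\frac{\varrho_1}{\nu_B},\qquad N:=\left\lfloor\frac{d_0^2}{c^2}\right\rfloor .
$$

**Theorem IV.1.** Under Assumption IV.1, the following statements hold, where stability is with respect to $\mathcal C\times\Omega$.

**(a)** For all $n$,
$$d_n\le d_0,\qquad b_n\le b_0+\nu_BMN .$$
The set $\mathcal C\times\Omega$ is forward invariant, and the system is stable in the barrier sense.

**(b)** Suppose that $\mathbf h_n\notin\Omega_n$ whenever $[\mathbf x_n;\mathbf h_n]\notin\mathcal C\times\Omega$. Then
$$s_n\le s_0+MN\ \text{ for all } n,\qquad [\mathbf x_n;\mathbf h_n]\in\mathcal C\times\Omega\ \text{ for all } n\ge N .$$
The system is uniformly globally asymptotically stable in both senses.

*Proof.* See Appendix A. ∎

*Remark IV.2 (On Theorem IV.1).* Parts (a) and (b) are the two assertions of [1, Theorem IV.1], with explicit bounds added. If a Lyapunov function of the form used there is wanted, (A.1)–(A.3) show that $b_n+\nu_BMd_n^2/c^2$ is nonincreasing. Moreover, $b_n\to0$ even without the hypothesis of (b), because (A.2) applies at every instant after the last correction.

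*Remark IV.3 (On the constant $\varrho_2$).* Both the count and the proof in [1] use the gap $\varrho_2$ of item 6. Stability in the barrier sense survives without it. The rest of item 6 still gives $d_n\le d_0$, and items 2 and 5 give $\|\mathbf x_{n+1}-\hat{\mathbf x}_{n+1}\|\le\varrho_1/\nu_B+\kappa d_n$. By (III.1) and item 3, $b_{n+1}\le(1-\eta)b_n+\nu_B\kappa d_0$. Induction then gives $b_n\le\max\{b_0,\nu_B\kappa d_0/\eta\}$.

It remains to ask whether the stability in (a) also holds in the Euclidean sense. Item 3 gives

$$
b_n\le\nu_B\operatorname{dist}(\mathbf x_n,\mathcal C). \tag{IV.1}
$$

The answer is therefore yes whenever, for each $\varepsilon>0$, the function $B$ is bounded away from zero on $\{\mathbf x\in\mathcal X\mid\operatorname{dist}(\mathbf x,\mathcal C)\ge\varepsilon\}$. This is the condition under which small values of the Lyapunov function of [1] force a small distance, and it holds for every compact $\mathcal X$. On a convex state space, such as $\mathbb R^{n_x}$, the margin $\varrho_1$ makes the condition unnecessary.

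**Corollary IV.1.** Let Assumption IV.1 hold, and let $\mathcal X$ be convex. If $s_0<\min\{c,\varrho_1/\nu_B\}$, then $s_n\le s_0$ for all $n$. The system is thus stable in the Euclidean sense.

*Proof.* See Appendix B. ∎

For an arbitrary $\mathcal X$, even a closed one, the Euclidean version of (a) is false. The use of the barrier sense in (a) is therefore not a limitation of our proof.

**Example IV.1.** Let
$$
\mathcal X:=\{[v;w]\mid w\ge2,\ v\notin(1-1/w,\,3/2)\},\qquad \mathcal U:=[0,3],\qquad B([v;w]):=|v|-1 .
$$
The safe states are those with $v\le-1$ or $v\ge3/2$. Let $w$ stay constant, and let $v_{n+1}=v_n+u_n-1$. Take $K(\mathbf z)=[u;0]$, $\Theta_n(h)=(h-1)^2$, $T_n\equiv1$ and $h_0=1$, with $\eta=1/2$, $\kappa=3$ and $\nu_B=\varrho_1=\varrho_2=\varrho_3=1$. Every prediction error has norm $1$, and no correction occurs.

Start from $v_0=-1+2/w$, and apply $u_0=3-3/w$, $u_1=2+1/w$, and $u_n=1$ for $n\ge2$. Then
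$$
\hat v_1=2-1/w,\qquad v_1=1-1/w,\qquad \hat v_n=3,\quad v_n=2\quad(n\ge2).
$$
All states and predictions lie in $\mathcal X$. The certificate (III.1) holds with equality at $n=0$ and strictly afterwards, so Assumption IV.1 is satisfied. However, $s_0=2/w$ tends to zero as $w\to\infty$, while $s_1=1/2+1/w$. Scaling the state, the input and $B$ by a common factor gives such an example for any $\varrho_1>0$.

## V. Conclusion

The safety recovery theorem of [1] follows from a bound on the number of corrections and a bound on the length of a step. The argument is self-contained and requires no continuity of the learning rule. It also shows that, under the hypothesis used in [1] for asymptotic stability, recovery is complete after at most $\operatorname{dist}^2(\mathbf h_0,\Omega)/(\varrho_2\varrho_3)^2$ steps.

## Appendix A: Proof of Theorem IV.1

The only properties of $\Omega$ used below are $\emptyset\ne\Omega\subset\Omega_n$ for all $n$. Every estimate therefore remains valid with any starting instant in place of $0$.

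At a correction, item 6 gives $\|\mathbf h_{n+1}-\mathbf h\|^2\le\|\mathbf h_n-\mathbf h\|^2-c^2$ for all $\mathbf h\in\Omega$, and so

$$
d_{n+1}^2\le d_n^2-c^2. \tag{A.1}
$$

At other instants the parameter does not move. Hence $d_n\le d_0$, and *there are at most $N$ corrections*.

If $n$ is not a correction, items 3 and 5 and (III.1) give $B(\mathbf x_{n+1})\ge B(\hat{\mathbf x}_{n+1})-\varrho_1\ge(1-\eta)B(\mathbf x_n)$, and so

$$
b_{n+1}\le(1-\eta)b_n. \tag{A.2}
$$

At every instant, item 5 applied to $\mathbf h^*$, together with item 2, gives

$$
\|\mathbf x_{n+1}-\mathbf x_n\|\le M. \tag{A.3}
$$

**(a)** By (A.2), $b_n$ can increase only at a correction. By (A.3) and item 3, it then increases by at most $\nu_BM$. Thus $b_n\le b_0+\nu_BMN$. For $\sigma_n=b_n+d_n$, this gives

$$
\sigma_n\le\sigma_0+\nu_BM\sigma_0^2/c^2, \tag{A.4}
$$

which proves stability. If $[\mathbf x_0;\mathbf h_0]\in\mathcal C\times\Omega$, then $N=b_0=0$. In that case $\mathbf h_n=\mathbf h_0$ and $b_n=0$ for all $n$, which is forward invariance.

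**(b)** One of the instants $0,\dots,N$ is not a correction. By hypothesis, the augmented state lies in $\mathcal C\times\Omega$ at that instant, and it stays there by (a). Until then, $\|\mathbf x_n-\mathbf x_0\|\le MN$ by (A.3). Since also $d_n\le d_0$, we obtain for all $n$

$$
s_n\le s_0+MN\le s_0+Ms_0^2/c^2. \tag{A.5}
$$

Condition 1 of Definition III.1 is given by (A.4) in the barrier sense and by (A.5) in the Euclidean sense. In both senses $d_0\le\sigma_0$, so condition 2 holds with $\tau=\lfloor R^2/c^2\rfloor$. ∎

## Appendix B: Proof of Corollary IV.1

Since $d_0<c$, there are no corrections. Hence, for all $n$,
$$
d_n=d_0,\qquad b_n\le b_0,\qquad \|\mathbf x_{n+1}-\hat{\mathbf x}_{n+1}\|\le\varrho_1/\nu_B .
$$
By (IV.1), $t:=b_0/\varrho_1$ lies in $[0,1)$, so the point $\mathbf y:=(1-t)\mathbf x_{n+1}+t\hat{\mathbf x}_{n+1}$ belongs to $\mathcal X$. Item 3 and (III.1) give

$$
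B(\mathbf y)\ge B(\hat{\mathbf x}_{n+1})-(1-t)\varrho_1\ge(\varrho_1-b_0)-(1-t)\varrho_1=0 .
$$

Thus $\mathbf y\in\mathcal C$, and by (IV.1) again,

$$
\operatorname{dist}(\mathbf x_{n+1},\mathcal C)\le\|\mathbf x_{n+1}-\mathbf y\|\le t\varrho_1/\nu_B=b_0/\nu_B\le\operatorname{dist}(\mathbf x_0,\mathcal C).
$$

Therefore $s_{n+1}\le s_0$. As in Appendix A, the starting instant is arbitrary. ∎
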